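# A SAMPLING THEOREM FOR DENSE REAL CONSTRAINT SYSTEMS AND THE INVERSE FRACTIONAL MATCHING PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse fractional matching problem asks for node potentials which meet one linear condition on each edge. This paper studies general systems of that shape, with $n$ variables in $\mathbb R^p$ and a constraint on each $d$-tuple of variables. The constraints are either arbitrary convex sets, or sets defined by a bounded number of polynomial inequalities of bounded degree with arbitrary real coefficients. We show that the largest fraction of constraints which can be met is estimated within $\varepsilon$, with high probability, by a random subsystem whose size is polynomial in $d$, $p$ and $1/\varepsilon$ and independent of $n$. For convex constraints we deduce a Helly theorem which allows $\varepsilon n^d$ exceptions and whose Helly number does not depend on $n$. For rational polynomial constraints with fixed parameters we give an additive approximation scheme. Finally we apply the results to inverse fractional matching and inverse symmetric transportation with bounded penalties on dense graphs.

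## 1. Introduction

Inverse network optimization began with the work of Burton and Toint [7] on shortest paths, and many inverse problems have since been solved; see the survey [13]. Zhang, Liu and Ma [22] reduced the inverse fractional matching problem, and the inverse symmetric transportation problem, to a circulation problem. Their model has one potential for each node and one condition for each edge, and it limits each cost to a permissible change. If the data contain errors these conditions may be inconsistent, and one then wants to know how many of them must be given up.

A single inconsistency may involve every node of the graph. In this paper we show that *widespread* inconsistency can always be detected, and measured, on a bounded number of randomly chosen nodes, whatever the sizes of the numbers involved. This holds for convex constraints and for polynomial constraints of bounded complexity in general.

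For variables with finitely many values such results are well known. Approximation schemes and sampling theorems were given by Arora, Karger and Karpinski [3], Goldreich, Goldwasser and Ron [11] and Alon et al. [2]. The sample size in [4] is logarithmic in the number of values. Over the reals several special systems have been treated: Euclidean distances and low rank can be tested [18, 16], and semialgebraic graph classes, where only two different constraints occur, have polynomial removal lemmas [10]. The closest work is that of Cohen-Addad et al. [9], who solve $\ell_0$ low rank approximation as a dense constraint problem over the reals, and for that problem obtain a multiplicative approximation. We know of no earlier theorem for general polynomial or convex constraints.

On the geometric side, the fractional Helly theorem [15] and Clarkson's sampling method [8] use subfamilies whose size grows with the dimension, which here is $pn$. The Helly theorems without dimension [1, 14] need bounds on norms and give a point which is only close to the sets. In our theorem the constraints which are kept hold exactly.

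The rest of this section states the model and the main results. Section 2 replaces real values by finitely many labels and gives the approximation scheme. Section 3 obtains a global solution from solutions of the samples. Section 4 treats convex sets, and Section 5 returns to the inverse problem.

A *system* $\Sigma$ has a set $V$ of $n$ nodes and integers $d\ge2$, $p\ge1$, $m\ge2$. Each tuple $e\in V^d$ has $m$ *pieces* $C_{e,h}\subseteq(\mathbb R^p)^d$ with *rewards* $w_{e,h}\in[0,1]$. The first piece is always the whole space and has reward $0$. Put
$$f_e(z)=\max\{w_{e,h}\mid z\in C_{e,h}\}.$$
For an *assignment* $x:V\to\mathbb R^p$ write $x_e=(x_{e_1},\dots,x_{e_d})$. The problem is

(SYS)
$$\text{Max}\quad n^{-d}\sum_{e\in V^d}f_e(x_e),$$

and its optimal value is denoted by $\operatorname{val}(\Sigma)$. An ordinary constraint is a second piece with reward $1$. We consider two classes.

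(a) $\Sigma$ is *semialgebraic* if each piece is defined by at most $M$ strict or weak polynomial inequalities of degree at most $\Delta$, where $M,\Delta\ge1$. The coefficients are arbitrary reals and may differ from tuple to tuple. We put $\lambda=\log(2mM\Delta)$.

(b) $\Sigma$ is *convex* if each piece is convex. We put $\lambda=\log(2m)$.

For $v=(v_1,\dots,v_k)\in V^k$, let $\Sigma[v]$ be the system on $[k]=\{1,\dots,k\}$ in which the tuple $i$ has the pieces and rewards of $v_i=(v_{i_1},\dots,v_{i_d})$. When $v$ is uniformly random we write $\Sigma_k$ for $\Sigma[v]$, and $\alpha_k(\Sigma)$ for the expectation of $\operatorname{val}(\Sigma_k)$. Throughout, $0<\varepsilon\le1/2$.

**THEOREM 1.** *There is an absolute constant $\gamma$ with the following property. If $\Sigma$ is (a) semialgebraic or (b) convex, and $\min\{n,k\}\ge(dp\lambda/\varepsilon)^\gamma$, then*
$$\Pr\big[\,|\operatorname{val}(\Sigma_k)-\operatorname{val}(\Sigma)|>\varepsilon\,\big]\le2\exp\big(-\varepsilon^2k/(2d^2)\big).\tag{1}$$

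**THEOREM 2.** *There is an absolute constant $\gamma$ with the following property. Let $C_e\subseteq(\mathbb R^p)^d$ be convex for each $e\in V^d$. Suppose that every family of at most $(dp/\varepsilon)^\gamma$ of the conditions $x_e\in C_e$ is consistent. Then some assignment meets all but at most $\varepsilon n^d$ of them.*

Class (a) includes linear inequalities, constraints on a finite domain, and equations such as $\|x_u-x_v\|^2=A_{uv}$ or $\langle x_u,x_v\rangle=A_{uv}$. By listing sign patterns as pieces, it also includes Boolean combinations of polynomial inequalities.

Two examples show that the hypotheses matter.

*The pieces cannot be arbitrary.* Let $n=2k$, code the $k$-subsets $A$ of $V$ by distinct reals, and let the constraint on $(u,v)$ be $\{(A,A)\mid u,v\in A\}$. Every sample of size $k$ has value $1$, while $\operatorname{val}(\Sigma)\le1/2$. Splitting these constraints into single points shows that the sample size must grow at least like $\log m$.

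*The error must be measured against $n^d$.* Take a 4-regular graph of large girth and the equations $u_i+u_j=c_{ij}$, with the $c_{ij}$ linearly independent over $\mathbb Q$. All small subfamilies are consistent, but at most half of the equations can hold together.

We write $\operatorname{poly}(\cdots)$ for a quantity bounded by an absolute power of the product of the arguments. Logarithms are natural, and $n\ge3$ wherever $\log n$ appears. Besides the theorems of Helly and Farkas and standard facts about entropy, we use the following results, in which $\kappa$ is an absolute constant.

(T1) [5, Chapter 7] $N$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(\kappa N\Delta)^D$ sign vectors in $\{-,0,+\}^N$.

(T2) [20] Consider a formula $\exists z\,\forall z'\,\Phi(Y,z,z')$, where $Y\in\mathbb R^D$, $z,z'\in\mathbb R^l$, and $\Phi$ is a Boolean combination of sign conditions on $N$ polynomials of degree at most $\Delta$. It is equivalent to a Boolean combination of sign conditions on polynomials in $Y$ whose number and degrees are at most $(2N\Delta)^{\kappa l^2D}$.

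(T3) [12] For a set system of VC-dimension at most $D\ge1$ on a finite probability space and $0<\delta\le1/2$, a sample of at least $\kappa(D/\delta)\log(1/\delta)$ independent points meets every set of measure greater than $\delta$, with probability at least $1-\delta$.

(T4) [21] For fixed $d$, $q$ and $\varepsilon$, given a rational-valued $T:(V\times[q])^d\to[0,1]$, one can find in randomized polynomial time a labelling $\ell:V\to[q]$ which maximizes
$$T[\ell]=n^{-d}\sum_{e\in V^d}T\big((e_1,\ell(e_1)),\dots,(e_d,\ell(e_d))\big)$$
to within $\varepsilon$.

## 2. Reduction to finitely many labels

In this section $\Sigma$ is semialgebraic. We show that some nearly optimal assignment is described by a bounded number of real parameters and one label for each node.

Put $B=\lceil2d^2/\varepsilon\rceil$ and $\delta=\varepsilon/(4d)$. The integer $t=\operatorname{poly}(d,p,\lambda,1/\varepsilon)$, which does not depend on $n$, will be fixed in Lemma 1.

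Let $\Omega=[d]\times V^{d-1}$. For $\omega=(j,g)\in\Omega$ and $v\in V$, let $\omega\oplus v$ be the $d$-tuple obtained by inserting $v$ into $g$ at position $j$. An *anchor* is a pair $(\omega,y)$ with $y\in(\mathbb R^p)^{d-1}$, and $y\oplus z$ denotes insertion of $z\in\mathbb R^p$ into $y$ at the same position. For a piece $C$, let $C^\theta$ be the closed set obtained by replacing each strict inequality $F>0$ by $F\ge\theta$.

A *frame* consists, for each $b\in[B]$, of $t$ anchors $(\omega_{bi},y_{bi})$ and two reals $\theta_b,L_b$. A *label* is a vector $\ell=(b,h_1,\dots,h_t)\in[B]\times[m]^t$, so there are $q=Bm^t$ labels. Given a frame, define the compact set
$$K(v,\ell)=\big\{z\in[-L_b,L_b]^p\ \big|\ y_{bi}\oplus z\in C^{\theta_b}_{\omega_{bi}\oplus v,\,h_i}\ \text{ for all } i\in[t]\big\}.$$
Let $\varphi(v,\ell)$ be its lexicographically smallest point, or $0$ if it is empty. The *table* of the frame is the function
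$$T\big((e_1,\ell_1),\dots,(e_d,\ell_d)\big)=f_e\big(\varphi(e_1,\ell_1),\dots,\varphi(e_d,\ell_d)\big).$$
For any labelling $\ell$ of $V$, the number $T[\ell]$ is the value of the assignment $v\mapsto\varphi(v,\ell(v))$. Hence
$$T[\ell]\le\operatorname{val}(\Sigma).\tag{2}$$

**LEMMA 1.** *If $n\ge B$, there are a frame and a labelling with $T[\ell]\ge\operatorname{val}(\Sigma)-\varepsilon$.*

PROOF. Split $V$ into classes $V_1,\dots,V_B$ of size at most $\lceil n/B\rceil\le2n/B$. Call a tuple *separated* if its entries lie in $d$ different classes. The fraction of tuples which are not separated is at most $d^2/B\le\varepsilon/2$.

We start with an optimal assignment and change it in $B$ stages. Stage $b$ changes only the values on $V_b$.

Let $x$ be the assignment before stage $b$. For each tuple $e$ choose $h(e)$ with $x_e\in C_{e,h(e)}$ and $f_e(x_e)=w_{e,h(e)}$. Choose $\theta_b>0$ so small, and $L_b$ so large, that $x_e\in C^{\theta_b}_{e,h(e)}$ for all $e$ and $x_v\in[-L_b,L_b]^p$ for all $v$. For $v\in V_b$ and $\omega=(j,g)$, write $e=\omega\oplus v$ and put
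$$A_{v,\omega}=\{z\in\mathbb R^p\mid x_g\oplus z\in C^{\theta_b}_{e,h(e)}\}.$$
This set contains $x_v$.

For fixed $v$, consider the subsets $R_z=\{\omega\mid z\notin A_{v,\omega}\}$ of $\Omega$, where $z\in\mathbb R^p$. By (T1) they have at most $(\kappa NM\Delta)^p$ traces on any $N$ elements. Their VC-dimension is therefore $O(p\log(2pM\Delta))$. Let $t$ be the sample size which (T3) gives for this bound and $\delta$.

Draw $\omega_{b1},\dots,\omega_{bt}$ independently and uniformly from $\Omega$. For $\omega_{bi}=(j,g)$ set $y_{bi}=x_g$. Give each $v\in V_b$ the label
$$\ell(v)=\big(b,\ h(\omega_{b1}\oplus v),\dots,h(\omega_{bt}\oplus v)\big)$$
and the new value $z_v=\varphi(v,\ell(v))$. The set $K(v,\ell(v))$ contains $x_v$, so it is nonempty and contains $z_v$. Thus the sample misses $R_{z_v}$, and (T3) shows that the expectation of $|R_{z_v}|$ is at most $2\delta|\Omega|$. Fix a sample for which
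$$\sum_{v\in V_b}|R_{z_v}|\le2\delta\,|V_b|\,dn^{d-1}.$$

A separated tuple which meets $V_b$ has the form $e=\omega\oplus v$, where $v$ is its only entry in $V_b$. Unless $\omega\in R_{z_v}$, its new point lies in $C^{\theta_b}_{e,h(e)}\subseteq C_{e,h(e)}$, so its reward does not fall in this stage. Over all stages, at most $2\delta dn^d=\varepsilon n^d/2$ separated tuples ever lose reward. The final assignment is $v\mapsto\varphi(v,\ell(v))$, and the lemma follows. ∎

There are infinitely many frames, but they have few tables.

**LEMMA 2.** *The set $\mathcal T$ of all tables satisfies $\log|\mathcal T|\le\operatorname{poly}(d,p,\lambda,1/\varepsilon)\log n$.*

PROOF. There are $(dn^{d-1})^{Bt}$ choices for the $\omega_{bi}$. Fix one. The rest of the frame is a vector $Y\in\mathbb R^D$ with $D=B(t(d-1)p+2)$. The table is determined by the truth values of the $n^dq^dm$ statements
$$\big(\varphi(e_1,\ell_1),\dots,\varphi(e_d,\ell_d)\big)\in C_{e,h}.\tag{3}$$

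Write $K_j=K(e_j,\ell_j)$. Statement (3) holds if and only if there is $z\in C_{e,h}$ such that, for all $z'\in(\mathbb R^p)^d$ and each $j\in[d]$,
$$\big[z_j\in K_j\ \text{ and }\ (z'_j\in K_j\Rightarrow z_j\le_{\rm lex}z'_j)\big]\quad\text{or}\quad\big[z_j=0\ \text{ and }\ z'_j\notin K_j\big].$$
Indeed, if $K_j$ is nonempty this holds for all $z'_j$ exactly when $z_j$ is the smallest point of $K_j$. If $K_j$ is empty it holds exactly when $z_j=0$.

The formula involves $O(d(tM+p))$ polynomials in $(Y,z,z')$, of degree at most $\Delta$. By (T2), statement (3) is decided by the signs of polynomials in $Y$ whose number and degrees are at most $\exp(\operatorname{poly}(d,p,\lambda,1/\varepsilon))$. Apply (T1) to the polynomials of all the statements together, and multiply by the number of choices for the $\omega_{bi}$. ∎

These lemmas give a method for solving (SYS) approximately.

Step 1. For every choice of the $\omega_{bi}$, compute the polynomials in $Y$ from Lemma 2.

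Step 2. Compute one point $Y$ for each of their sign vectors, and the corresponding table.

Step 3. Apply (T4) to each table.

Step 4. For the best table and labelling found, output $x_v=\varphi(v,\ell(v))$.

**THEOREM 3.** *Fix $d,p,m,M,\Delta$ and $\varepsilon$. For a semialgebraic system with rational data, an assignment of value at least $\operatorname{val}(\Sigma)-\varepsilon$, with real algebraic coordinates, can be found in randomized polynomial time.*

PROOF. Run the method with $\varepsilon/2$ in place of $\varepsilon$. With a fixed number of variables, quantifier elimination and the computation of a point for each sign vector take polynomial time [5, Chapters 13 and 14]. If $n<B$ this solves (SYS) directly. Otherwise note that $B,t,q$ and $D$ are constants, so all four steps take polynomial time. Lemma 1 and (T4) each lose at most $\varepsilon/2$. ∎

## 3. Obtaining a global solution from the samples

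The optimal solutions of different samples need not agree. The next lemma extracts one labelling of $V$ from them. Its proof uses the conditioning method of [19, 6, 21]. We use Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, between total variation distance and relative entropy. We also use the fact that for independent $R_1,\dots,R_K$ and any discrete $Y$,
$$\sum_{j}I(R_j;Y)\le H(Y).\tag{4}$$

**LEMMA 3.** *Let $\mathcal T$ be a finite set of functions $(V\times[q])^d\to[0,1]$. Let $v\in V^k$ be uniform, and let $T\in\mathcal T$ and $\ell_1,\dots,\ell_k\in[q]$ be arbitrary functions of $v$. Put $Z_i=(v_i,\ell_i)$. If $n\ge d^2/\varepsilon$ and $k\ge\operatorname{poly}(d,1/\varepsilon,\log(nq|\mathcal T|))$, then*
$$\mathbb E\Big[k^{-d}\sum_{i\in[k]^d}T(Z_{i_1},\dots,Z_{i_d})\Big]\le\max_{T'\in\mathcal T}\ \max_{\ell:V\to[q]}T'[\ell]+4\varepsilon.$$

PROOF. Permute $Z_1,\dots,Z_k$ by an independent uniform permutation. The left side is unchanged, and the $v_i$ are still independent and uniform. The joint law of $(T,Z_1,\dots,Z_k)$ is now invariant under permutations of the $Z_i$. Hence the numbers
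$$H_s=H(Z_{s+1}\mid T,Z_1,\dots,Z_s)$$
are nonincreasing in $s$, and they lie in $[0,\log(nq)]$.

Let $N=\lceil d\log(nq)/\varepsilon^2\rceil$, and take $k>Nd$. Some $s\in\{0,d,\dots,(N-1)d\}$ has $H_s-H_{s+d}\le\varepsilon^2/d$. Put $Y=(T,Z_1,\dots,Z_s)$, and let $\mu_Y$ be the conditional law of $Z_{s+1}$ given $Y$. The expected relative entropy of the conditional law of $(Z_{s+1},\dots,Z_{s+d})$ with respect to $\mu_Y^d$ is
$$dH_s-\sum_{j=0}^{d-1}H_{s+j}\le d(H_s-H_{s+d})\le\varepsilon^2.$$
So the expected total variation distance between these two laws is at most $\varepsilon$.

By (4) and symmetry,
$$I(v_{s+1};Y)\le\frac{\log|\mathcal T|+s\log(nq)}{k-s}\le(\varepsilon/d)^2$$
for $k$ as in the statement. Let $\nu_Y$ be the law on $V\times[q]$ in which the node is uniform, and the label given the node is distributed as in $\mu_Y$ (arbitrarily if the node has probability zero). The expected distance between $\mu_Y$ and $\nu_Y$ is at most $\varepsilon/d$, and so that between $\mu_Y^d$ and $\nu_Y^d$ is at most $\varepsilon$.

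At most a fraction $d^2/k\le\varepsilon$ of the tuples $i$ have a repeated entry. Since $T$ is determined by $Y$, the left side of the lemma is at most
$$\mathbb E\,T(Z_{s+1},\dots,Z_{s+d})+\varepsilon\le\mathbb E\int T\,d\nu_Y^d+3\varepsilon.$$

Finally fix $Y$, and label the nodes of $V$ independently, each according to its conditional law in $\nu_Y$. At most a fraction $d^2/n\le\varepsilon$ of the tuples in $V^d$ have a repeated entry. The expectation of $T[\ell]$ is therefore at least $\int T\,d\nu_Y^d-\varepsilon$. ∎

**LEMMA 4.** *If $\Sigma$ is semialgebraic, $n\ge d^2/\varepsilon$ and $k\ge\operatorname{poly}(d,p,\lambda,1/\varepsilon,\log n)$, then $\alpha_k(\Sigma)\le\operatorname{val}(\Sigma)+5\varepsilon$.*

PROOF. For each $v\in V^k$, apply Lemma 1 to $\Sigma[v]$ to obtain a frame and labels $\ell_1,\dots,\ell_k$. In the anchors, replace each position $i\in[k]$ by the node $v_i$. This gives a frame of $\Sigma$ whose point $\varphi(v_i,\ell_i)$ is the point given to position $i$ in $\Sigma[v]$. Its table $T$ therefore satisfies
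$$k^{-d}\sum_{i\in[k]^d}T(Z_{i_1},\dots,Z_{i_d})\ge\operatorname{val}(\Sigma[v])-\varepsilon.$$
Take expectations, and use Lemmas 2 and 3 and inequality (2). ∎

We remove the dependence on $n$ by sampling repeatedly.

**LEMMA 5.** *Consider a class of systems with a common $d$ which is closed under $\Sigma\mapsto\Sigma[v]$. Let $P\ge d$ and $\gamma_0\ge1$. Suppose that for each system in the class and each $0<\eta\le1/2$,*
$$\alpha_k(\Sigma)\le\operatorname{val}(\Sigma)+\eta\quad\text{whenever}\quad n\ge12d^2/\eta\ \text{ and }\ k\ge(P\log n/\eta)^{\gamma_0}.\tag{5}$$
*Then there is $\gamma$, depending only on $\gamma_0$, such that $\min\{n,k\}\ge(P/\varepsilon)^\gamma$ implies both $|\alpha_k(\Sigma)-\operatorname{val}(\Sigma)|\le\varepsilon/2$ and (1).*

PROOF. For $j\ge0$ put $k_j=k^{3^j}$ and $\eta_j=k_j^{-1/(2\gamma_0)}$. If $\gamma$ is large enough, then $n\ge48d^2/\varepsilon$ and
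$$k_j^{1/2}\ge(3P\log k_j)^{\gamma_0},\qquad k_{j+1}\ge12d^2/\eta_j,\qquad\sum_{j\ge0}(\eta_j+1/k_j)\le\varepsilon/4.$$
Hence (5) applies to $\Sigma[v]$ for every $v\in V^{k_{j+1}}$, and gives
$$\alpha_{k_j}(\Sigma[v])\le\operatorname{val}(\Sigma[v])+\eta_j.$$

Average this over $v$. The $k_j$ positions drawn from $[k_{j+1}]$ are distinct except with probability at most $k_j^2/k_{j+1}=1/k_j$. When they are distinct, the resulting system is distributed as $\Sigma_{k_j}$. Thus
$$\alpha_{k_j}(\Sigma)\le\alpha_{k_{j+1}}(\Sigma)+\eta_j+1/k_j.$$
For large $j$, (5) applies to $\Sigma$ itself and gives $\alpha_{k_j}(\Sigma)\le\operatorname{val}(\Sigma)+\varepsilon/4$. Adding these inequalities, we get $\alpha_k(\Sigma)\le\operatorname{val}(\Sigma)+\varepsilon/2$.

Conversely, restricting an optimal assignment to the sample shows that $\alpha_k(\Sigma)\ge\operatorname{val}(\Sigma)-d^2/k\ge\operatorname{val}(\Sigma)-\varepsilon/2$.

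Changing one $v_i$ changes $\operatorname{val}(\Sigma[v])$ by at most $d/k$. By the bounded differences inequality [17], a deviation of more than $\varepsilon/2$ from the mean has probability at most $2\exp(-\varepsilon^2k/(2d^2))$. This gives (1). ∎

PROOF OF THEOREM 1(a). Lemma 4, with $\varepsilon=\eta/5$, gives (5) with $P=dp\lambda$ and an absolute constant $\gamma_0$. Apply Lemma 5. ∎

## 4. Convex systems

A convex set need not have a short description. However, the sample size in Lemma 4 depends only on the logarithm of the number of inequalities. We use this twice, replacing the sets first by polytopes inside them and then by polyhedra outside them.

**LEMMA 6.** *There is $b=\operatorname{poly}(d,p,1/\varepsilon,\log n)$ with the following property. Let $C_e$ be convex for each $e\in V^d$. Suppose that each set $U$ of at most $b$ nodes has an assignment $x^U$ with $x^U_e\in C_e$ for all $e\in U^d$. Then some assignment meets all but at most $7\varepsilon n^d$ of the conditions $x_e\in C_e$.*

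PROOF. We take $b=d+K(k-d)$, where the integers $k\ge d^2/\varepsilon$ and $K\ge1$ are chosen below and depend only on $d,p,\varepsilon$ and $n$. We may assume $n>b$, since otherwise $x^V$ will do. Put $\delta=1/(3(pk+1))$.

Fix $e$, and let $R_1,\dots,R_K$ be independent uniform elements of $V^{k-d}$. Let $U$ be the set of nodes which occur in $e,R_1,\dots,R_K$, and put $X_e=x^U_e$. This is a random point of $C_e$, and it is a symmetric function of $R_1,\dots,R_K$.

Open halfspaces in $\mathbb R^{dp}$ have VC-dimension $dp+1$. By (T3), the support of $X_e$ contains a set of $N=\operatorname{poly}(d,p,k)$ or fewer points which meets every open halfspace of probability greater than $\delta$. Let $Q_e\subseteq C_e$ be its convex hull. Describe $Q_e$ by at most $M=N^{dp}+2dp$ weak linear inequalities. Then $X_e$ violates each of them with probability at most $\delta$.

Let $Q$ be the system whose only nontrivial pieces are the $Q_e$, with reward $1$. Since $\log M=O(dp\log(dpk))$, we can choose $k=\operatorname{poly}(d,p,1/\varepsilon,\log n)$ so that Lemma 4 gives
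$$\operatorname{val}(Q)\ge\alpha_k(Q)-5\varepsilon.\tag{6}$$

Let $\sigma_e$ be the set of inequalities of $Q_e$ which $X_e$ violates. By (T1), its entropy is at most $H=dp\log(\kappa M)$. By (4) and symmetry, $I(\sigma_e;R_1)\le H/K$. Call the pair $(e,R_1)$ *bad* if the conditional law of $\sigma_e$ given $R_1$ is at total variation distance more than $\delta$ from its unconditional law. Choose $K=\lceil H/(\delta^2\varepsilon)\rceil$. By the inequalities of Pinsker and Markov, for each $e$ the pair is bad with probability at most $\varepsilon$.

Now let $v\in V^k$. Call $i\in[k]^d$ *good* if its entries are distinct, and the pair formed by $v_i$ and the other $k-d$ entries of $v$ is not bad. For uniform $v$, the expected fraction of good tuples is at least $1-2\varepsilon$. We claim that for every $v$ some $z\in(\mathbb R^p)^k$ satisfies $z_i\in Q_{v_i}$ for all good $i$.

To see this, add $b-k=(K-1)(k-d)$ independent uniform nodes to $v$. Let $U$ be the resulting set of nodes, and put $z_j=x^U_{v_j}$ for $j\in[k]$. For good $i$, the point $z_i$ is distributed as $X_{v_i}$ conditioned on a value of $R_1$ for which the pair is not bad. So it violates any given inequality of $Q_{v_i}$ with probability at most $2\delta$.

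Since $2\delta(pk+1)<1$, any $pk+1$ or fewer of the inequalities belonging to good tuples hold together with positive probability. By Helly's theorem in $\mathbb R^{pk}$, all of them have a common solution. This proves the claim.

Hence $\alpha_k(Q)\ge1-2\varepsilon$, and (6) gives $\operatorname{val}(Q)\ge1-7\varepsilon$. As $Q_e\subseteq C_e$, the lemma follows. ∎

**LEMMA 7.** *If $\Sigma$ is convex, $n\ge d^2/\varepsilon$ and $k\ge\operatorname{poly}(d,p,\lambda,1/\varepsilon,\log n)$, then $\alpha_k(\Sigma)\le\operatorname{val}(\Sigma)+12\varepsilon$.*

PROOF. Fix an optimal assignment $z$ of $\Sigma[v]$ for each $v\in V^k$. Only finitely many points $z_i$ arise in this way. Replace each piece other than the first by the convex hull of those points which it contains. This preserves $\alpha_k$ and does not increase $\operatorname{val}$. We may therefore assume that all pieces are polyhedra, although we have no useful bound on the number of their inequalities.

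Take $b$ from Lemma 6. Consider each inconsistent family of at most $pb+1$ conditions of the form $x_e\in C_{e,h}$. By Farkas' lemma we can select, for each member of the family, one linear inequality valid on its piece, so that the selected inequalities are already inconsistent. Let $C'_{e,h}\supseteq C_{e,h}$ be defined by all the inequalities selected for that piece. There are at most $M=(mn^d+1)^{pb+1}$ of them.

Let $\Sigma'$ be the system with these pieces and the original rewards. Since $\log M=\operatorname{poly}(d,p,\lambda,1/\varepsilon,\log n)$, Lemma 4 gives
$$\alpha_k(\Sigma)\le\alpha_k(\Sigma')\le\operatorname{val}(\Sigma')+5\varepsilon.$$

Let $x'$ be optimal for $\Sigma'$, and let $h(e)$ index a piece of $\Sigma'$ which contains $x'_e$ and gives its reward. Any $pb+1$ or fewer of the conditions $x_e\in C_{e,h(e)}$ are consistent, for otherwise $x'$ would satisfy an inconsistent set of selected inequalities. By Helly's theorem, the conditions within any set of at most $b$ nodes are consistent. Lemma 6 gives an assignment which meets all but at most $7\varepsilon n^d$ of them. Hence $\operatorname{val}(\Sigma)\ge\operatorname{val}(\Sigma')-7\varepsilon$. ∎

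PROOF OF THEOREM 1(b). Lemma 7, with $\varepsilon=\eta/12$, gives (5) with $P=dp\lambda$. Apply Lemma 5. ∎

PROOF OF THEOREM 2. Form the convex system with $m=2$ in which $C_e$ has reward $1$. Let $k=\operatorname{poly}(d,p,1/\varepsilon)$ be the threshold of Lemma 5 for this class, rounded up. Choose $\gamma$ so that $(dp/\varepsilon)^\gamma\ge pk+1$. By Helly's theorem, the conditions within any set of at most $k$ nodes are consistent. If $n\le k$ we are done. Otherwise $\alpha_k(\Sigma)=1$, and Lemma 5 gives $\operatorname{val}(\Sigma)\ge1-\varepsilon/2$. ∎

## 5. Inverse symmetric transportation problem

Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $E_i$ be the set of edges at node $i$. The symmetric transportation problem is

(ST)
$$\text{Min}\quad\sum_{e\in E}c_ex_e\qquad\text{s.t.}\quad\sum_{e\in E_i}x_e=a_i\ \ (i\in V),\qquad x\ge0.$$

Fractional matching is the case where all $a_i=1$. Let $x^1,\dots,x^r$ be feasible solutions, and let $S$ be the union of their supports. As in [22], complementary slackness shows that they are all optimal for a cost vector $c^*$ if and only if some potential $u$ satisfies $u_i+u_j\le c^*_{ij}$ on $E$, with equality on $S$. For a given $u$, the least change needed on $e=[ij]$ is
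$$D_e(u)=\begin{cases}|u_i+u_j-c_e|,&e\in S,\\ \max\{u_i+u_j-c_e,\,0\},&e\notin S.\end{cases}$$

Give each edge a nondecreasing penalty $\psi_e:[0,\infty)\to[0,1]$ and a permissible change $\rho_e\ge0$. For example, $\psi_e$ may indicate whether $\rho_e$ is exceeded, or it may be a truncated multiple of the change. The untruncated $\ell_1$ objective of [22] is not covered.

When $S$ is sparse, giving up all its edges costs only $o(n^2)$, so we also allow hard bounds. Partition $V$ into $N$ *blocks* of at most $s$ nodes, and declare some edges inside blocks to be *protected*. The inverse problem is

(INV)
$$\Psi=\inf\Big\{\sum_{e\in E}\psi_e(D_e(u))\ \Big|\ D_e(u)\le\rho_e\ \text{ for every protected edge } e\Big\}.$$

We assume that it is feasible.

With $s=1$ nothing is protected. If the given solution is a perfect matching, its edges can serve as blocks and all of $S$ can be protected. If it is a basic fractional matching, its support consists of disjoint edges and odd cycles [22, Theorem 1]. Cutting the long cycles into paths of at most $s\ge2$ nodes then protects all but at most $2n/s$ edges of $S$.

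Draw $k$ blocks independently and uniformly. Give each draw its own copy of the potentials, subject to the bounds on its protected edges. Join each two draws of different blocks by the edges which join those blocks in $G$. Let $\Psi_k$ be the infimum of the total penalty on these joining edges.

**THEOREM 4.** *There is an absolute constant $\gamma$ such that, if $\min\{N,k\}\ge(s/\varepsilon)^\gamma$, then with probability at least $0.99$,*
$$\big|\Psi-(N/k)^2\Psi_k\big|\le\varepsilon n^2+sn/2.$$

PROOF. Let $\Psi'$ be the value of (INV) when only edges between different blocks are penalized. Then $0\le\Psi-\Psi'\le sn/2$.

We form a convex system $\Sigma$ whose nodes are the blocks, with $d=2$ and $p=s$, adding unused coordinates to smaller blocks. Let $K_A$ be the nonempty convex set of potentials on block $A$ which respect its protected edges. Put $J=\lceil2s^2/\varepsilon\rceil$.

For a pair $(A,A')$, let $F$ be the set of edges between $A$ and $A'$, with $F=\emptyset$ if $A=A'$. For each $h\in\{0,\dots,J\}^F$ introduce the piece
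$$\{u\in K_A\times K_{A'}\mid\psi_e(D_e(u))\le h_e/J\ \text{ for all } e\in F\},$$
with reward $1-s^{-2}\sum_{e\in F}h_e/J$. It is convex, because $D_e$ is convex and $\psi_e$ is nondecreasing. We can take $m=1+(J+1)^{s^2}$, repeating pieces if necessary.

A block whose value lies outside $K_A$ earns no reward, so moving it into $K_A$ does no harm. On $K_A\times K_{A'}$ the reward is within $1/J$ of $1-s^{-2}\sum_{e\in F}\psi_e(D_e(u))$. Therefore
$$\Big|1-\operatorname{val}(\Sigma)-\frac{2\Psi'}{s^2N^2}\Big|\le\frac1J,\qquad\Big|1-\operatorname{val}(\Sigma_k)-\frac{2\Psi_k}{s^2k^2}\Big|\le\frac1J.$$

Apply Theorem 1(b) with accuracy $\varepsilon/s^2$. For large enough $\gamma$, with probability at least $0.99$,
$$\Big|\frac{\Psi'}{N^2}-\frac{\Psi_k}{k^2}\Big|\le\frac{s^2}{2}\Big(\frac{\varepsilon}{s^2}+\frac2J\Big)\le\varepsilon.$$
Since $N\le n$, the result follows. ∎

The sample size does not depend on the size of the graph, the costs, the supplies, the permissible changes or the number of given solutions. Because the error is additive, the estimate is informative only for dense graphs. The second example in Section 1 shows that small subgraphs cannot give the corresponding information about sparse ones.

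## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension", *Discrete Comput. Geom.* **64** (2020) 233–258.

[2] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, "Random sampling and approximation of MAX-CSPs", *J. Comput. System Sci.* **67** (2003) 212–243.

[3] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems", *J. Comput. System Sci.* **58** (1999) 193–210.

[4] B. Barak, M. Hardt, T. Holenstein and D. Steurer, "Subsampling mathematical relaxations and average-case complexity", *Proc. SODA* (2011).

[5] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006).

[6] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications", *Proc. STOC* (2013).

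[7] D. Burton and Ph. L. Toint, "On an instance of the inverse shortest paths problem", *Math. Programming* **53** (1992) 45–61.

[8] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", *J. ACM* **42** (1995) 488–499.

[9] V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman and T. C. Wang, "A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals", *Proc. SODA* (2024).

[10] L. Gishboliner and A. Shapira, "Removal lemmas with polynomial bounds", *Proc. STOC* (2017).

[11] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation", *J. ACM* **45** (1998) 653–750.

[12] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries", *Discrete Comput. Geom.* **2** (1987) 127–151; the form used here is in A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, *J. ACM* **36** (1989) 929–965.

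[13] C. Heuberger, "Inverse combinatorial optimization: a survey on problems, methods, and results", *J. Comb. Optim.* **8** (2004) 329–361.

[14] G. Ivanov, "No-dimensional results of combinatorial convexity. Dimension strikes back", arXiv:2602.20035 (2026).

[15] M. Katchalski and A. Liu, "A problem of geometry in $\mathbb R^n$", *Proc. Amer. Math. Soc.* **75** (1979) 284–288.

[16] R. Krauthgamer and O. Sasson, "Property testing of data dimensionality", *Proc. SODA* (2003).

[17] C. McDiarmid, "On the method of bounded differences", in *Surveys in Combinatorics* (Cambridge University Press, 1989) 148–188.

[18] M. Parnas and D. Ron, "Testing metric properties", *Inform. and Comput.* **187** (2003) 155–195.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies", *Proc. SODA* (2012).

[20] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III", *J. Symbolic Comput.* **13** (1992) 255–352.

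[21] Y. Yoshida and Y. Zhou, "Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems", *Proc. ITCS* (2014).

[22] J. Zhang, Z. Liu and Z. Ma, "The inverse fractional matching problem", *J. Austral. Math. Soc. Ser. B* **40** (1999) 484–496.
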